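# Post-coding over physical channels: a sharp threshold for exact debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient sent through a Gaussian channel and a saturating converter arrives with a bias. Zhang and Mou remove this bias by a random look-up table at the receiver, which they construct when the noise level $\sigma$ is at most half the grid spacing $\Delta$. We determine how many levels of a grid on $[-1,1]$ such a table can debias when the noise spans many levels. As $\sigma/\Delta$ and $1/\sigma$ tend to infinity at arbitrary rates, the answer is
$$\frac{4\sigma^2}{\Delta^2}\log\cosh\frac{\Delta}{2\sigma^2}+(2\alpha+o(1))\Big(\frac\sigma\Delta\tanh\frac{\Delta}{2\sigma^2}\Big)^{2/3},$$
where $-\alpha$ is the first zero of the Airy function. We also find the optimal variance below this threshold, and show that the best spacing for a post-coded link is of order $\sigma^{4/3}$.

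## 1 Introduction

Stochastic gradient methods tolerate noise of mean zero, which makes uncoded transmission attractive in federated learning. An analogue-to-digital converter (ADC), however, rounds and clips its input, so the error at the receiver is not centered.

Zhang and Mou [ZM25] address this by *post-coding*. The receiver passes the ADC output through a Markov kernel, chosen by a linear program so that all $q$ grid levels except the two extreme ones are received without bias. Their Lemma 1 shows that the program is feasible, with variance at most $4\Delta^2$, if $\sigma\le\Delta/2$. This condition leaves out every converter whose resolution is finer than the noise, and leads to the following question:

> How many levels of a noisy converter can be debiased exactly, and at what variance?

One might expect that it is enough to leave unused a guard band of a few standard deviations at each end. This is false. Our results are as follows.

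- We find the largest number of unbiased levels to second order. On a long grid, about $(\log4)\sigma^2/\Delta^2$ levels must be given up at each end. No other choice of levels does better, even if the receiver sees the analogue signal.
- Slightly below the threshold, the optimal variance is $\sigma^2+\Delta^2/12$ up to a small error. With a guard band of at most $\sigma^2/(10\Delta^2)$ levels, every unbiased decoder has exponentially large variance, even if it may output arbitrary real numbers.
- At high signal-to-noise ratio, the post-coded link is most accurate at $\Delta\sim(\log64)^{1/3}\sigma^{4/3}$, far outside the range $\Delta\ge2\sigma$.

Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses limitations.

**Notations:** $Z$ is standard normal, and $\phi_s$ is the density of $sZ$. We write $\Lambda_n=\{j-\frac{n+1}2:1\le j\le n\}$. The letters $c,C$ denote positive universal constants. The number $\alpha=2.338\ldots$ is the minimum of $\int_0^\infty(f'^2+xf^2)\,dx$ subject to $f(0)=0$ and $\int_0^\infty f^2=1$. Equivalently, $-\alpha$ is the first Airy zero.

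### 1.1 Additional related works

To our knowledge, [ZM25, Lemma 1] is the only earlier feasibility result for post-coding. Look-up table correction of converters is classical [Lun05]. Recent exactly unbiased schemes for clipping [JLY26] and one-bit compression [JGC26] use shared randomness, which post-coding does not. Obstructions to unbiased estimation at extreme points of the range are studied in [SLS16], whereas ours occurs far inside the range.

The closest quantitative results concern Gaussian mixtures with means in $[-A,A]$. These have $O(A^2)$ critical points [DYPS20, PW20], and the order is attained [KK20, PW20]. For the analogous count of unbiased points we obtain two terms with sharp constants.

Our proofs borrow the following ideas.

- Sums of equally spaced Gaussians are weighted polynomials [PD05]. We bound them by Mhaskar–Saff potential theory [ST97], superposing Green functions as in [BR99].
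- The relevant orthogonal polynomials are those of Stieltjes and Wigert, whose limiting support and Airy behavior are known [LW13, For20]. We derive the uniform estimate we need from the Jacobi matrix, in the spirit of [MNT86].
- The duality is that of Markov's moment problem [KN77], and our variance lower bounds adapt [Ham50].

## 2 Problem setup

The grid has $q$ equally spaced levels in $[-1,1]$, so $\Delta=2/(q-1)$. We measure signals in units of $\Delta$ and put
$$s=\sigma/\Delta,\qquad b=1/\Delta.$$
The grid becomes $\Lambda_q\subset[-b,b]$. An input $x$ produces $Y=x+sZ$. Let $\langle Y\rangle$ be the nearest point of $b+\mathbb Z$. The ADC output $Q(Y)$ is $\langle Y\rangle$ clipped to $[-b,b]$.

A *decoder* is a real-valued, possibly randomized function $T$ of $Q(Y)$. A *post-coder* is a decoder with values in $\Lambda_q$. A decoder is *unbiased on* $X$ if $\mathbb E_xT=x$ for all $x\in X$. This depends only on the function $h(i)=\mathbb E[T\mid Q(Y)=i]$. By randomized rounding, every $h:\Lambda_q\to[-b,b]$ comes from a post-coder.

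Call $n$ *admissible* if $n\equiv q\pmod2$. Using the inputs $\Lambda_n\subset\Lambda_q$ leaves a guard band of $k=(q-n)/2$ levels at each end. Let $v^*(n)$ be the least value of $\max_{x\in\Lambda_n}\operatorname{var}_xT$ over post-coders unbiased on $\Lambda_n$. The program of [ZM25] is the case $k=1$.

Our results involve
$$\nu(y)=4s^2\log\cosh\frac y{2s^2},\qquad\theta=\tanh\frac b{2s^2},\qquad m=s^2\theta^2 .$$
Note that $m\asymp\min(s^2,\sigma^{-2})$.

## 3 Theoretical guarantees

### 3.1 The feasibility threshold

A single guard level stops being enough soon after the range covered by [ZM25].

**Proposition 1.** *If $q\ge5$ and $\sigma\ge1.87\Delta$, no post-coder is unbiased on $\Lambda_{q-2}$.*

The proof is in Section 4.1. Our main result gives the number of levels that can be kept.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $m_0$ such that the following hold whenever $m\ge m_0$.*

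*(a) If $n$ is admissible and $n\le\nu(b)+(2\alpha-\varepsilon)m^{1/3}$, some post-coder is unbiased on $\Lambda_n$.*

*(b) If a measurable $h:\mathbb R\to[-b,b]$ satisfies $\mathbb Eh(x+sZ)=x$ at $n$ points with mutual distances at least $1$, then $n\le\nu(b)+(2\alpha+\varepsilon)m^{1/3}$.*

Section 4.2 contains the proof. Since $2b-\nu(b)=4s^2\log(1+\theta)$, the smallest feasible guard band is
$$k^*=2s^2\log(1+\theta)-(\alpha+o(1))(s\theta)^{2/3}.\tag1$$
For $b\ge2s^2\log s$, this reads $k^*=s^2\log4-(\alpha+o(1))s^{2/3}$.

If $\sigma\to0$ and $\Delta/(2\sigma^2)\to u$, the usable fraction of the range tends to $u^{-1}\log\cosh u$. Almost all of the range is usable when $\Delta\gg\sigma^2$, and almost none when $\Delta\ll\sigma^2$. The limit $\Delta\to0$ gives a purely statistical statement.

**Corollary 1.** *As $A\to\infty$, the largest number of means $x$ at which an estimator with values in $[-A,A]$, based on one $\mathcal N(x,1)$ observation, can be unbiased is*
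$$A^2/2+(2^{1/3}\alpha+o(1))A^{2/3}.$$

To see this, take $\sigma=1/A$ and let $\Delta\to0$. Then $\nu(b)\to A^2/2$ and $m\to A^2/4$. Part (a) supplies the estimator. Part (b) applies because any finite set of means is eventually $1$-separated in units of $\Delta$.

### 3.2 Variance of unbiased decoders

**Theorem 2.** *If $s\ge1$ and a decoder is unbiased at three grid levels $x-1,x,x+1$, then*
$$\operatorname{var}_xT\ge s^2+\tfrac1{12}-Cs^{-2}.$$
*If $m$ is large and $n$ is admissible with $3\le n\le\nu(b)-m^{2/5}$, then*
$$v^*(n)=s^2+\tfrac1{12}+O(s^2/m^2).$$

The proof is in Section 4.3. In this range, a post-coded converter is essentially as accurate as one that never saturates.

A digital receiver could also output numbers outside the grid. This does not change the order of the guard band needed for a usable variance.

**Theorem 3.** *Let $s$ be large, $0\le k\le s^2/10$ and $n=q-2k\ge s^2+2$. Every decoder unbiased on $\Lambda_n$ satisfies $\max_{x\in\Lambda_n}\operatorname{var}_xT\ge e^{s^2/12}$.*

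We prove this in Section 4.4.

### 3.3 Optimal resolution for gradient transmission

To send $u\in[-1,1]$, put $a=(n-1)/2$ and round $au$ without bias to an adjacent level of $\Lambda_n$. The receiver applies a post-coder unbiased on $\Lambda_n$ and outputs $T/a$. Let $\mathcal V(\sigma,\Delta)$ be the worst-case variance of this output, minimized over $n\ge2$ and the post-coder.

The scale-adaptive transformation of [ZM25], with parameter $\omega_0$, divides each coordinate of $g\in\mathbb R^d$ by a scale at most $\max(2|g_i|,\omega_0)$. The resulting estimate is therefore unbiased and satisfies
$$\mathbb E\|\widehat g-g\|_2^2\le\mathcal V\cdot(4\|g\|_2^2+\omega_0^2d).$$
Lemmas 1 and 2 of [ZM25] give this inequality with the factor $17\Delta^2\ge68\sigma^2$.

**Corollary 2.** *As $\sigma\to0$,*
$$\inf_\Delta\mathcal V(\sigma,\Delta)=\sigma^2\Big\{1+(1+o(1))(\sigma\log64)^{2/3}\Big\}.$$
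*A choice of spacing attains this expansion if and only if $\Delta\sim(\log64)^{1/3}\sigma^{4/3}$.*

The proof is in Section 4.5.

## 4 Proofs

In Sections 4.2 and 4.3, limits are taken as $m\to\infty$, uniformly in $s$ and $b$. Put
$$\delta=\tfrac1{20},\qquad w=m^{1/3}/\theta,\qquad D=m^\delta w,\qquad\ell=m/\theta .$$
Then $1\le\theta^{-1}\ll w\ll D\ll s=m^{1/2}/\theta\ll\ell$. Also $\ell\asymp\min(s^2,b)$ and $\ell\le\min(s^2,b/2)$. From $\nu(b)=-2s^2\log(1-\theta^2)=2b-4s^2\log(1+\theta)$, $\nu'(b)=2\theta$ and $0\le\nu''\le s^{-2}$, we get, for bounded $t$,
$$2m\le\nu(b)\le2b-2\ell,\qquad\nu(b+tw)=\nu(b)+(2t+o(1))m^{1/3}.\tag2$$

Let $V_n=\operatorname{span}\{\phi_s(\cdot-x):x\in\Lambda_n\}$. For $i\in b+\mathbb Z$, write $F_i=\int_{i-1/2}^{i+1/2}F$. For admissible $n$ and $F\in V_n$, symmetry of each Gaussian about its center gives
$$\int yF(y)\,dy=\sum_iiF_i.\tag3$$

### 4.1 Proof of Proposition 1

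Let $f(x)=b-\mathbb E_xT$. The function $e^{x^2/2s^2}f(x)$ is the Laplace transform of a nonnegative function, so it is log-convex. Unbiasedness gives $f(b-j)=j$ for $j=1,2,3$. Hence $4\le3e^{1/s^2}$, which forces $s<1.87$. ∎

### 4.2 Proof of Theorem 1

Both parts rest on a quadrature rule.

**Lemma 1.** *There is a symmetric positive measure $\mu_N$ with $N$ atoms such that $\int F\,d\mu_N=\int F\,dy$ for all $F\in V_{2N}$. Let $\xi_N$ be its largest atom.*

*(a) $V_{2N}$ contains a probability density with mean at least $\xi_N$.*

*(b) For $s\ge1$, every interval of length $s$ has $\mu_N$-mass at most $Cs$.*

*(c) If $2N=\nu(b)+(2t+o(1))m^{1/3}$ with $t$ fixed, then $\xi_N=b+(t-\alpha+o(1))w$.*

The next lemma reduces arbitrary input sets to consecutive levels.

**Lemma 2.** *If $|h|\le b$ and $h*\phi_s(x)=x$ at $2N$ points with mutual distances at least $1$, then $b\ge\xi_N$.*

The last lemma controls a function in $V_n$ by its integrals over unsaturated cells.

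**Lemma 3.** *Let $m$ be large, $R\in\Lambda_q\cap[b-2D,b]$, and $n\le\nu(R)+5m^{1/3}$ be admissible. For $F\in V_n$, put $M=\max_{[-R,R]}|F|$. Then:*

*(i) $|F(y)|\le CMe^{-(|y|-R)_+/w}$ on $\mathbb R$;*

*(ii) $|F'|\le C\theta M$ on $[-R,R]$;*

*(iii) $|F^{(j)}(y)|\le CM(m^\delta/w)^j$ for $j=1,2$ and $\big||y|-R\big|\le2D$;*

*(iv) $M\le C\theta\sum_{|i|\le R}|F_i|$.*

The lemmas are proved in Sections 4.2.1–4.2.3.

For part (b), choose $2N=\nu(b)+(2\alpha+\varepsilon/2)m^{1/3}+O(1)$. Lemma 1(c) gives $\xi_N>b$, so $n<2N$ by Lemma 2.

For part (a), it suffices to treat the largest admissible $n$ allowed. By (2), $\Lambda_n\subset\Lambda_q$. We proceed in four steps.

**Step 1: duality.** Define
$$\|F\|_Q=\sum_{|i|<b}|F_i|+\Big|\sum_{i\ge b}F_i\Big|+\Big|\sum_{i\le-b}F_i\Big|.$$
The vectors $(\mathbb E_xT)_{x\in\Lambda_n}$ of all post-coders form a compact convex set. Its support function at $(c_x)$ is $b\|F\|_Q$, where $F=\sum c_x\phi_s(\cdot-x)$. It therefore suffices to prove
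$$\int yF\,dy\le b\|F\|_Q\qquad\text{for all }F\in V_n.\tag4$$
Replacing $F$ by its odd part preserves the left side and does not increase the right side. So assume that $F$ is odd.

Apply Lemma 3 with $R=b-1$, and put $\mathcal E=Mw/\theta$. Part (iv) gives $\mathcal E\le Cw\|F\|_Q$.

Let $b_-=b-\varepsilon w/4$ and $b_+=b+D$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[-1/2,\infty)$. Set
$$\psi(y)=(b_--y)\,\chi\big((y-b)/D\big),\qquad h_0(y)=y+\psi(y)-\psi(-y).$$
The function $h_0$ is odd, takes values in $[0,b_-]$ for $y\ge0$, and equals $b_-$ for $y\ge b$. With $S_-=\sum_{0\le i<b}\max(-F_i,0)$, identity (3) gives
$$\int yF\,dy=\sum_ih_0(i)F_i-2\sum_i\psi(i)F_i\le b_-\big(\|F\|_Q-S_-\big)-2\sum_i\psi(i)F_i.\tag5$$
It remains to bound the last sum from below.

**Step 2: from the sum to an integral.** We have $|\psi'|\le C$ and $|\psi''|\le C/D$. On the cell around $i$, Taylor expansion gives
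$$\Big|\int(\psi(i)-\psi)F\Big|\le C\big(\sup|F'|+D^{-1}\sup|F|\big).$$
By Lemma 3(iii), the $O(D)$ cells meeting $[b-D,b_+]$ contribute $O(Mm^{2\delta})$ in total. By Lemma 3(i), the cells beyond $b_+$ contribute $O(Mwe^{-m^\delta})$. Thus
$$\sum_i\psi(i)F_i=\int\psi F\,dy+o(\mathcal E).\tag6$$

**Step 3: from the integral to the quadrature rule.** Parametrize $y\in[-b_+,b_+]$ by
$$\tau:=e^{(y-b_+)/s^2}=1-(1-e^{-2b_+/s^2})\sin^2(\vartheta/2).$$
As a function of $\vartheta$, the difference $b_+-y$ is analytic and $O(\ell|\vartheta|^2)$ in the unit disk. It is at least $c\ell\vartheta^2$ on $[-\pi,\pi]$.

Put $\vartheta_0=\sqrt{D/\ell}=m^{\delta/2-1/3}$. Then $\psi/\tau$ is an even function of $\vartheta$, supported in $|\vartheta|\le C\vartheta_0$. By Cauchy's estimates and the chain rule, its $j$-th derivative is $O_j(D\vartheta_0^{-j})$.

Jackson's theorem approximates an even periodic $f$ by a cosine polynomial of degree less than $r$, with error at most $C_jr^{-j}\|f^{(j)}\|_\infty$. Take $r=\lceil m^{1/3-\delta/4}\rceil$ and a large fixed $j$, and multiply the approximant by $\tau$. We obtain a polynomial $P$ in $\tau$, of degree at most $r$, with
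$$|P-\psi|\le Dm^{-2}\tau\quad\text{on }[-b_+,b_+].$$

Multiplication by $\tau$ moves the center of a Gaussian by one, so $PF\in V_{n+2r}$. Let $N=\lceil n/2\rceil+r$, and let $\mu$ be $\mu_N$, translated by $1/2$ if $n$ is odd. Then $\int PF\,dy=\int PF\,d\mu$. Since $r=o(m^{1/3})$, Lemma 1(c) places all atoms of $\mu$ in $[-b_-,b_-]$.

Lemma 1(b) gives $\int_{-b_+}^{b_+}\tau\,(dy+d\mu)\le C\ell$. Replacing $P$ by $\psi$ on this interval thus costs $O(MD\ell m^{-2})=o(\mathcal E)$. Outside the interval, apply Lemma 3(i) to $F$ and to $PF$, which is $O(DM)$ on $[-R,R]$. The integrals of $|\psi F|$ and $|PF|$ there are $O(MDwe^{-m^\delta})=o(\mathcal E)$. Hence
$$\int\psi F\,dy=\int\psi F\,d\mu+o(\mathcal E).\tag7$$

**Step 4: positivity.** On the atoms of $\mu$ we have $\psi\ge0$, and Lemma 1(b) gives $\int\psi\,d\mu\le CDs$.

Let $y\in[b-D,b_-]$. Round $y$ without bias to an adjacent level, and add an independent uniform integer of absolute value at most $\lceil1/\theta\rceil$. The resulting distribution $(\pi_i)$ has mean $y$ and satisfies $\pi_i\le\theta$. It lives on levels in $[0,b)$ within $3/\theta$ of $y$. Taylor expansion and Lemma 3(iii) give
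$$F(y)\ge\sum_i\pi_iF_i-C\theta^{-2}M(m^\delta/w)^2\ge-\theta S_--CMm^{2\delta-2/3}.$$
Now $Ds\theta=\ell m^{\delta-1/6}=o(b)$ and $DsMm^{2\delta-2/3}=\mathcal Em^{3\delta-1/6}=o(\mathcal E)$. Therefore
$$\int\psi F\,d\mu\ge-o(b)S_--o(\mathcal E).$$
Together with (5)–(7), this yields
$$\int yF\,dy\le\big(b-\varepsilon w/4+o(w)\big)\|F\|_Q-\big(b_--o(b)\big)S_-,$$
which proves (4) for large $m$. ∎

#### 4.2.1 Proof of Lemma 1

We use the following form of Laguerre's rule of signs, here and in the next proof.

> (R) If $\lambda$ is Lebesgue measure plus finitely many atoms, $u$ of them negative, then $\lambda*\phi_s$ has at most $2u$ real zeros, counted with multiplicity.

Indeed, let $y_1,\dots,y_u$ be the negative atoms. Applying $\prod_i(s^2\partial_x-y_i)^2$ to $e^{x^2/2s^2}(\lambda*\phi_s)(x)$ gives a positive function. By Rolle's theorem, each first-order factor removes at most one zero.

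Put $a=N-1/2$ and $\tau=e^{(y+a)/s^2}$. The space $V_{2N}$ consists of the functions $\phi_s(y+a)p(\tau)$ with $\deg p<2N$. The $N$-point Gauss rule for the law $\log\tau\sim\mathcal N(0,s^{-2})$ therefore gives $\mu_N$. Uniqueness of that rule gives the symmetry. Call its nodes $\tau_1<\dots<\tau_N$.

**Part (a).** Let $F$ be the density proportional to $\phi_s(y+a)\,\tau\prod_{i<N}(\tau-\tau_i)^2$. Both $F$ and $e^{-y/s^2}F$ lie in $V_{2N}$ and vanish at every atom except $\xi_N$. So $\int e^{-y/s^2}F=e^{-\xi_N/s^2}$, and Jensen's inequality gives the claim.

**Part (b).** The function $1-\mu_N*\phi_s$ vanishes on $\Lambda_{2N}$. By (R) it has no other zeros, so it is positive for $|x|>a$. Every real number is thus within $1/2$ of a point where $\mu_N*\phi_s\le1$. This gives the mass bound.

**Part (c).** Let $\rho=e^{1/s^2}$ and $\theta_j=\sqrt{1-\rho^{-j}}$. By the Stieltjes–Wigert recurrence [KLS10, §14.27], rescaled to the moments $\rho^{j^2/2}$, the nodes are the eigenvalues of the symmetric tridiagonal matrix $J$, indexed by $0,\dots,N-1$, with
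$$J_{jj}=\rho^{2j-1/2}(\rho+\theta_j^2),\qquad J_{j-1,j}=B_j:=\rho^{2j-1}\theta_j.$$
With $f_N=0$ and $\Gamma_j=J_{jj}+B_j+B_{j+1}$, we have
$$f^\top Jf=\sum_{j<N}\Gamma_jf_j^2-\sum_{j=1}^NB_j(f_j-f_{j-1})^2.$$

Put $\eta=(1+\theta)m^{-1/3}$ and $x_j=\eta(N-j)$. By (2), $\eta N\to\infty$. For bounded $x_j$ we have $\theta_j^2=\theta^2+O(m^{1/3}/s^2)$. Hence $\theta_j\sim\theta$ and $\theta_{j+1}-\theta_j=O(\theta/m)=o(w/s^2)$, and so
$$\Gamma_j=\rho^{2j}(1+\theta_j)^2\big(1+o(w/s^2)\big).$$
Moreover $s^2\log\{\rho^{2j}(1+\theta_j)^2\}=j+\nu^{-1}(2j)$. With $\Sigma=e^{(N+b)/s^2}$, equation (2) now gives
$$\frac{\Gamma_j}\Sigma=1+\frac w{s^2}\big(t-x_j+o(1)\big),\qquad\frac{B_j}\Sigma=\frac w{s^2}\cdot\frac{1+o(1)}{\eta^2}.$$

Thus $(1-\tau_N/\Sigma)s^2/w$ is the minimum over unit vectors of a discretization, with mesh $\eta$, of
$$\int_0^\infty\big(f'^2+(x-t)f^2\big)\,dx,\qquad f(0)=0.$$
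Sampling smooth compactly supported functions shows that its limit superior is at most $\alpha-t$.

For the other direction, note that $\Gamma_j$ increases with $j$. The discrete potential is therefore at least $K-t-o(1)$ wherever $x_j\ge K$. So minimizers have squared mass $O(1/K)$ beyond $K$, and their normalized piecewise linear interpolants are bounded in $H^1[0,K]$. Compactness and lower semicontinuity, followed by $K\to\infty$, bound the limit inferior below by $\alpha-t$. Since $\xi_N=s^2\log\tau_N-a$, part (c) follows. ∎

#### 4.2.2 Proof of Lemma 2

For $X=(x_1<\dots<x_{2N})$, write $F_c=\sum c_j\phi_s(\cdot-x_j)$ and define
$$L(X)=\max\Big\{\frac{\sum_jc_jx_j}{\|F_c\|_1}:\ c\ne0,\ \sum_jc_j=0\Big\}.$$
This function is positive and continuous. If $|h|\le b$ and $h$ is unbiased on $X$, then $\sum c_jx_j=\int hF_c$, so $L(X)\le b$.

If $F$ is the density in Lemma 1(a), testing with $F(y)-F(-y)$ gives $L(\Lambda_{2N})\ge\xi_N$. It remains to show that widening the gaps of $X$ cannot decrease $L$.

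Take a maximizer $c$, normalized so that $F=F_c$ has $\|F\|_1=1$. The norm is differentiable in $c$ and $X$, since $F\neq0$ almost everywhere. By stationarity in $c$, there is a constant $\gamma$ such that
$$g(x)=x-\gamma-L(X)\,(\operatorname{sgn}F*\phi_s)(x)$$
vanishes on $X$. With $c$ held fixed, the derivative of the ratio in $x_j$ is $d_j=c_jg'(x_j)$. Translation invariance gives $\sum d_j=0$.

Suppose $F$ changes sign from negative to positive $u$ times. Rule (R) applies to $g'$, so $g$ has at most $2u+1$ zeros with multiplicity. This forces $u\ge N$. By Descartes' rule, $F$ has no more zeros than $c$ has sign changes, hence at most $2N-1$. It follows that $u=N$, that $F$ is eventually positive, and that $\operatorname{sgn}c_j=(-1)^j$.

Since $g(x)\to\pm\infty$ as $x\to\pm\infty$, the number of its zeros is odd, and so equals $2N+1$. Therefore $g$ is a positive function times $(x-x_*)\prod_j(x-x_j)$, for some real $x_*$. Consequently
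$$\operatorname{sgn}d_j=\operatorname{sgn}(x_j-x_*).$$
Together with $\sum d_j=0$, this gives $\sum d_jv_j\ge0$ for every nondecreasing sequence $v$. So the lower right Dini derivative of $L$ in any such direction is nonnegative, at every configuration.

If all gaps of $X$ are at least $1$, the segment from $\Lambda_{2N}$ to $X$ has such a direction. Hence $L(X)\ge L(\Lambda_{2N})$. ∎

#### 4.2.3 Proof of Lemma 3

**A harmonic majorant.** Let $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$. Put
$$\zeta(z)=\sinh\frac z{2s^2},\qquad g_u(z)=G\Big(\frac{\zeta(z)}{\zeta(u)}\Big),\qquad\kappa(z)=\frac{\cosh(z/2s^2)}{\cosh(R/2s^2)}.$$
For $y\ge R$, define $\Phi_R(y)=\int_R^yg_u(y)\nu'(u)\,du$. Since $\nu=2s^2\log(1+\zeta^2)$,
$$\Phi_R'(y)=2\sqrt{1+\zeta(y)^2}\int_{\zeta(R)}^{\zeta(y)}\frac{v\,dv}{(1+v^2)\sqrt{\zeta(y)^2-v^2}}=2\operatorname{arccosh}\kappa(y).$$
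The same calculation with $R=0$ gives $\Phi_0(y)=y^2/2s^2$. Hence
$$W(z)=\int_0^Rg_u(z)\nu'(u)\,du-\frac{\operatorname{Re}z^2}{2s^2}$$
vanishes on $[-R,R]$ and equals $-\Phi_R(|y|)$ at other real points $y$.

The function $F(z)e^{z^2/2s^2}$ is a combination of $e^{xz/s^2}$ with $x\in\Lambda_n$. So $\log|F|-W-5m^{1/3}g_R$ is subharmonic on the cylinder $\mathbb C/2\pi is^2\mathbb Z$, slit along $[-R,R]$. It is bounded above, because each $g_u$ grows like $|\operatorname{Re}z|/2s^2$ and $n\le\nu(R)+5m^{1/3}$. The two ends of the cylinder are thus removable, and the maximum principle gives
$$|F(z)|\le M\exp\big(W(z)+5m^{1/3}g_R(z)\big).\tag8$$

**Estimates for the majorant.** In the slit strip $|\operatorname{Im}z|<\pi s^2$, the function $\Omega=-2\partial_zW$ is analytic and equals $\Phi_R'$ on $(R,\infty)$. Hence $\cosh(\Omega/2)=\kappa$ throughout. Since $\operatorname{Re}\kappa>0$ there, connectedness gives $|\operatorname{Im}\Omega|<\pi$. The identity $\kappa-1=2\sinh^2(\Omega/4)$ then gives $|\nabla W|\le C|\kappa-1|^{1/2}$.

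We have $\tanh(R/2s^2)\sim\theta$. On the slit, $|\kappa-1|\le C\theta^2$. At distance $d\le\ell$ from it, $|\kappa'|\le C\theta/s^2=Cw^{-3}$ and $|\zeta'|/\zeta(R)\le C/\ell$. Also $G(z)\le C\operatorname{dist}(z,[-1,1])^{1/2}$. So at such points
$$|\nabla W|\le C\min\big(\theta,\ |z-R|^{1/2}w^{-3/2}\big),\qquad m^{1/3}g_R\le C\sqrt{d/w}.\tag9$$
For real $y=R+xw$ with $x\ge0$, we have $\kappa(y)\ge1+cx/w^2$ and $(\log\zeta)'(y)\le C/\ell$. Therefore
$$W(y)\le-cx\min(\sqrt x,w),\qquad m^{1/3}g_R(y)\le C(1+x).\tag{10}$$

**Parts (i)–(iii).** Part (i) follows from (8) and (10), since $w\to\infty$. By (8)–(10) and symmetry, $|F|\le CM$ on disks of radius $1/\theta$ centered in $[-R,R]$. The same holds on disks of radius $wm^{-\delta}$ with real centers within $2D$ of $\pm R$. Cauchy's estimates give (ii) and (iii).

**Part (iv).** Write $S=\sum_{|i|\le R}|F_i|$. If $\theta$ is below a small constant, (ii) shows that $|F|\ge M/2$ on at least $c/\theta$ whole cells in $[-R,R]$. This proves the claim in that case. Otherwise $w\asymp m^{1/3}$, and we need only show $M\le CS$.

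Let $\gamma_l=e^{-s^2(\omega+2\pi l)^2/2}$. By Poisson summation, the integrals of $\phi_s$ over the integer cells have Fourier series
$$2\sin\frac\omega2\sum_{l\in\mathbb Z}\frac{(-1)^l\gamma_l}{\omega+2\pi l}\ \ge\ \frac4{3\pi}\gamma_0\qquad(0<\omega\le\pi).$$
Indeed, the alternating sum over $l<0$ is positive, and that over $l\ge0$ is at least $2\gamma_0/(3\omega)$. For large $s$ we also have
$$\sum_l(\omega+2\pi l)^2\gamma_l^2\le C(\omega^2+e^{-s^2})\gamma_0^2.$$
Plancherel's identity now gives
$$\|F'\|_2^2\le C\sum_i(F_{i+1}-F_i)^2+Ce^{-s^2}\sum_iF_i^2.$$

Terms with all indices in $[-R,R]$ contribute at most $CS^2$. By (iii), the other differences within $D$ of $\pm R$ contribute $O(M^2m^{3\delta}/w)=o(M^2)$. By (i), all remaining terms contribute $o(M^2)$. Finally, $F$ differs from $F_i$ by at most $\|F'\|_2$ on the cell around $i$. Thus $M\le CS+o(M)$, as required. ∎

### 4.3 Proof of Theorem 2

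For a grid input $x$, let $U=Y-\langle Y\rangle$. The Fourier series of $U$ and $U^2$, as periodic functions of $Y$, give Sheppard's formulas
$$\mathbb EU^2=\tfrac1{12}+O(e^{-s^2}),\qquad\mathbb E(\langle Y\rangle-x)^2=s^2+\tfrac1{12}+O(e^{-s^2}).$$

**Lower bound.** Given $\langle Y\rangle=i$, the law of $U$ is a symmetric law on $[-\frac12,\frac12]$, exponentially tilted by $(x-i)/s^2$. Its mean is therefore at most $|x-i|/4s^2$ in absolute value. Hence $\mathbb E\operatorname{var}(Y\mid\langle Y\rangle)\ge\frac1{12}-Cs^{-2}$.

Consider the difference of likelihood ratios
$$\Upsilon=\frac{\phi_s(Y-x-1)-\phi_s(Y-x+1)}{\phi_s(Y-x)}=2e^{-1/2s^2}\sinh\frac{Y-x}{s^2}.$$
It satisfies $\mathbb E[(T-x)\Upsilon]=2$ and $\mathbb E\Upsilon^2=4\sinh(s^{-2})$. Its slope in $Y$ is at least $2e^{-1/2s^2}s^{-2}$. Since $T$ depends on $Y$ only through $\langle Y\rangle$, Cauchy–Schwarz gives
$$\frac4{\operatorname{var}_xT}\le\mathbb E\Upsilon^2-\mathbb E\operatorname{var}(\Upsilon\mid\langle Y\rangle)\le\frac4{s^2}\Big(1-\frac1{12s^2}+\frac C{s^4}\Big).$$
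This proves the first claim. Since $s^{-2}\le s^2/m^2$, it also gives the lower bound on $v^*(n)$.

**Upper bound.** Take $R=b-\lceil D\rceil$. Then $\nu(R)\ge\nu(b)-Cm^{1/3+\delta}\ge n$. For $F\in V_n$, parts (i) and (iv) of Lemma 3 give
$$\Big|\sum_i(i-Q(i))F_i\Big|\le CMw^2e^{-m^\delta}\le\frac s{m^2}\sum_{|i|\le R}|F_i|.$$
By the Hahn–Banach theorem, the functional on the left equals $\sum e_iF_i$ on $V_n$, for some sequence supported on $|i|\le R$ with $|e_i|\le s/m^2\le D$.

The function $h(i)=i+e_i$ maps $\Lambda_q$ into $[-b,b]$, and it is unbiased on $\Lambda_n$ by (3). It satisfies
$$|h(Q(Y))-x|\le|\langle Y\rangle-x|+s/m^2.$$
Randomized rounding of $h(i)$ adds variance at most $|e_i|$. Sheppard's formula finishes the proof. ∎

### 4.4 Proof of Theorem 3

Let $a=b-k$, $r=2\lfloor s^2/2\rfloor$ and $u=(y-a)/s^2$. Consider the probability density
$$F(y)\propto\phi_s(y-a)(1-e^{-1-u})^r\propto e^{s^2\varphi(u)},\qquad\varphi(u)=-\frac{u^2}2+\frac r{s^2}\log|1-e^{-1-u}|.$$
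For large $s$, we have the following bounds.

- On a fixed neighborhood of $0.35$, $\varphi>-0.362$.
- At $u_1=0.1+1/(2s^2)$, $\varphi<-0.409$. By concavity, this holds on all of $(-1,u_1]$.
- For $u<-1$, $\varphi\le-\frac12-\frac12(u+1)^2$.

Consequently $F$ gives mass at most $Ce^{-0.047s^2}$ to $(-\infty,b+\frac12]$.

Both $F$ and $F(\cdot+1)$ lie in $V_n$, and their means differ by one. So the mean function $h$ of an unbiased decoder satisfies
$$1=\int\big\{h(Q(y))-h(Q(y-1))\big\}F(y)\,dy.$$
The integrand vanishes for $y>b+\frac12$. It follows that
$$1+2\max_i|h(i)-i|\ge ce^{0.047s^2}.$$

Let $v$ be the worst-case variance. Each level $i$ is within $k$ of an input in $\Lambda_n$, and that input produces $i$ with probability at least $\phi_s(k+\frac12)$. Hence
$$|h(i)-i|\le k+\sqrt{v/\phi_s(k+\tfrac12)}\le s^2+C\sqrt{vs}\,e^{s^2/400}.$$
Therefore $v\ge cs^{-1}e^{0.089s^2}\ge e^{s^2/12}$. ∎

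### 4.5 Proof of Corollary 2

Consider designs with worst-case variance at most $(1+o(1))\sigma^2$. Choose $u$ so that $x_0=au$ is the midpoint of two adjacent central levels. Under this input, $\Upsilon=2\tanh((Y-x_0)/2s^2)$ satisfies
$$\mathbb E[(T-x_0)\Upsilon]=1,\qquad\mathbb E\Upsilon^2=\frac1{s^2}\int_{-1/2}^{1/2}\mathbb E\operatorname{sech}^2\frac{x+sZ}{2s^2}\,dx.$$
So $\operatorname{var}T/s^2\ge1$, and this ratio is bounded away from $1$ when $s$ is bounded. Since $a\le b$ and $\sigma=s/b$, the designs must have $s\to\infty$ and $a/b\to1$.

Thus $m\to\infty$, and (1) gives $b-a\ge(2-o(1))s^2\log(1+\theta)$. The right side is of order $\min(s^2,b)$, so $s^2/b\to0$ and $\theta\to1$.

Rounding at the transmitter adds $1/4$ to the variance at $x_0$. By Theorem 2,
$$\frac{\mathcal V}{\sigma^2}\ge\frac{s^2+\frac13-o(1)}{s^2}\cdot\frac{b^2}{a^2}\ge1+(1-o(1))\Big(\frac1{3s^2}+2\sigma s\log4\Big).$$
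Conversely, suppose $s\to\infty$ and $\sigma s\to0$. The largest $n$ allowed in Theorem 2 gives the matching upper bound, because rounding never adds more than $1/4$.

The last bracket has its unique minimum at $s=(\sigma\log64)^{-1/3}$, with value $(\sigma\log64)^{2/3}$. Substituting $\Delta=\sigma/s$ gives the result. ∎

## 5 Discussion

Exact post-coding needs a guard band that is quadratic in $\sigma/\Delta$. Once that band is provided, debiasing adds essentially no variance.

The restriction is specific to exact correction at the receiver. A guard band of a few standard deviations already makes the bias small. A transmitter that knows $\sigma$ can also precompensate, although this does not carry over to a broadcast to workers with different noise levels. Quantifying how the threshold moves when a prescribed bias is tolerated is a natural next step.

Theorem 1 is asymptotic, and we have not made $m_0$ explicit. Two constants also remain undetermined. One is the critical value of $\sigma/\Delta$ for a single guard level, which lies between $0.5$ and $1.87$. The other is the sharp replacement for $1/10$ in Theorem 3.
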